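# On the number of posterior draws needed to choose mixture components via empty clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empty cluster probability (ECP) estimator of Fúquene, Steel and Rossell converts $T$ posterior draws into Bayes factors for the number of mixture components. We determine how $T$ must grow with the sample size $n$, for well-specified Normal and categorical mixtures with at most $K$ components and symmetric Dirichlet$(q)$ weights. If $T\le n^{q/2-\epsilon}$, then for any stationary sampler the estimated posterior probability of the largest model tends to 1, under both local and moment non-local priors. For independent draws we obtain the asymptotic variance, law and probability of overfitting. Estimating a Bayes factor $B$ against an overfitted model takes of order $n^q/B$ draws, and Rao-Blackwellisation saves only a factor $2^q$. Reweighting the same output lowers the cost to $n^{q/2}/B$, up to logarithms. When the truth has at least two components and a regularity condition holds, no estimator based on deleting a component improves this exponent. Finally, for a two-component Normal mixture with unequal variances, we show that ECP prefers equal variances unless $T$ is exponential in $n$.

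## 1. Introduction

Bayes factors for the number of mixture components are rarely available in closed form, so their guarantees matter only if a numerical estimate inherits them. Fúquene, Steel and Rossell (2019), henceforth FSR, proposed non-local priors (NLPs) to strengthen the evidence against redundant components, and the ECP estimator to compute that evidence from standard MCMC output. We show that the two proposals work against each other, and we find how far the estimator can be improved.

Let $\mathbf y=(y_1,\dots,y_n)$ be independent observations, and let $\mathcal M_k$, $k=1,\dots,K$, be the model with density
$$f(y)=\sum_{j=1}^k\eta_j\,h(y\mid\theta_j,\varphi).\tag{1.1}$$
The kernel $h$ is positive, and $\varphi$ is an optional parameter shared by all components. Under the local prior $\Pi_k$ the weights are symmetric Dir$(q)$, the $\theta_j$ have law $G$, and the weights, the $\theta_j$ and $\varphi$ are independent. None of $q$, $G$ and the prior on $\varphi$ depends on $k$ or $n$. All models have the same prior probability. By the *standard families* we mean the following.

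- Normal kernels with unequal covariances, where $\theta=(\mu,\Sigma)$, $\mu\mid\Sigma\sim N(0,g\Sigma)$ and $\Sigma$ is inverse Wishart.
- Normal kernels with a common inverse Wishart covariance $\varphi=\Sigma$, where $\mu_j=\Sigma^{1/2}\theta_j$ and $G=N(0,gI)$.
- Binomial, product Binomial or multinomial kernels with fixed numbers of trials, Beta or Dirichlet priors, and true probabilities in $(0,1)$.

The data come from a fixed mixture $f^*$ with $k^*<K$ distinct components, positive weights and shared parameter $\varphi^*$. We write $\|\cdot\|$ for total variation distance. If $k^*\ge2$ we assume that $f^*$ is at positive distance from $\mathcal M_{k^*-1}$, which is automatic for Normal kernels.

Let $n_j$ be the number of observations allocated to component $j$. Let $B=B_{k-1,k}(\mathbf y)$ be the local Bayes factor for $\mathcal M_{k-1}$ against $\mathcal M_k$. Nobile (2004, 2007) and, under more general conditions, FSR showed that $B=\pi_n/a_n$, where
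$$\pi_n=P(n_k=0\mid\mathbf y,\mathcal M_k),\qquad a_n=P(n_k=0\mid\mathcal M_k)\sim\frac{\Gamma(kq)}{\Gamma((k-1)q)}\,n^{-q}.$$
Nobile (2007) estimated $\pi_n$ by counting empty clusters. FSR used a Rao-Blackwellised average instead.

**Definition 1.** Given $T$ posterior draws under $\mathcal M_k$, let $\tau_{ij}^{(t)}$ be the value of $\eta_jh(y_i\mid\theta_j,\varphi)/f(y_i)$ at draw $t$. The ECP estimator is
$$\hat B=\frac1{kTa_n}\sum_{t=1}^T\sum_{j=1}^k\prod_{i=1}^n\bigl(1-\tau^{(t)}_{ij}\bigr).\tag{1.2}$$

Multiplying consecutive estimates gives estimated model probabilities. For an NLP, FSR further multiply the weight of $\mathcal M_k$ by $\hat\omega_k$, the average over the draws of the ratio $\omega_k$ of non-local to local prior densities.

The estimator (1.2) is unbiased, is never zero, and converges as $T\to\infty$ for fixed data and an ergodic sampler. We know of no result on how $T$ must grow with $n$. Chambaz and Rousseau (2008), Watanabe (2009) and Rousseau and Mengersen (2011) studied the exact posterior. Hairault, Robert and Rousseau (2022) compared the scaling of other evidence estimators numerically. Chatterjee and Diaconis (2018) gave the sample size at which general importance sampling becomes accurate. For model choice one also needs to know what happens below that size, since an inaccurate Bayes factor may still select the right model. We show that ECP stops doing so within a power of $\log n$ of the point where it loses accuracy.

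Section 2 gives the lower bound and the exact threshold. Section 3 gives an improved estimator and a matching lower bound. Section 4 presents two examples and Section 5 concludes. Proofs are in the Supplementary material.

## 2. Lower bounds for the ECP estimator

The number of draws $T=T_n$ is deterministic. We call the draws *stationary* if, given the data, each has the local posterior as its marginal law. Their dependence is arbitrary. Unless we condition on $\mathbf y$, probabilities refer to both data and draws, and "w.h.p." means with probability tending to 1. A sequence $Z_n$ is *negligible* if $n^AZ_n\to0$ in probability for every $A$. The constants $c,C>0$ may change from line to line.

### 2.1. Loss of parsimony

Let $R_k=\int\prod_i\{f(y_i)/f^*(y_i)\}\,d\Pi_k$, so that $B=R_{k-1}/R_k$. Let $\mathcal F_n$ be the set of mixtures (1.1) with at most $K$ components and $\|f-f^*\|\le n^{-1/4}$.

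**ECP conditions**

**D1** *Evidence.* For $k^*\le k\le K$, $R_k\ge n^{-C}$ w.h.p.

**D2** *Complexity.* The sets $\{f>f^*\}$, for mixtures with at most $K$ components, form a Vapnik-Chervonenkis (VC) class.

**D3** *Stability.* There are $b\in(0,1/4)$ and sets $\mathcal Y_n$ containing all observations w.h.p. such that, for large $n$, all $f\in\mathcal F_n$ (with shared parameter $\varphi$), all $\theta$ and all $y\in\mathcal Y_n$,
$$\frac{h(y\mid\theta,\varphi)}{f(y)}\le(1+n^{-b})\frac{h(y\mid\theta,\varphi^*)}{f^*(y)}+n^{-b}.$$

**D4** *Moments.* There are sets $\Theta_1,\Theta_2,\dots$ with $G(\Theta_1)>0$ and $G(\Theta_m)\to1$, and constants $M_m$, such that for each $m$ and all large $n$,
$$\int h(y\mid\theta,\varphi)^{1+1/m}f(y)^{-1/m}\,dy\le M_m\qquad(f\in\mathcal F_n,\ \theta\in\Theta_m).$$

Conditions D1-D2 give posterior contraction. Conditions D3-D4 control the effect on the likelihood of adding a light component.

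**Proposition 1.** *The standard families satisfy D1-D4.*

In particular, the Normal parameter spaces need not be compact, and strong identifiability is not required.

**Theorem 1.** *Assume D1-D4, let the draws be stationary, and let $k^*<k\le K$.*

*(i) W.h.p., $B\le Cn^{q/2}(\log n)^q$ and $\pi_n\le Cn^{-q/2}(\log n)^q$.*

*(ii) If $T\pi_n(\log n)^q\to0$ in probability, then $\hat B$ is negligible. If $T=o\{n^{q/2}/(\log n)^{2q}\}$, then under the local prior the estimated posterior probability of $\mathcal M_K$ tends to 1 in probability.*

*(iii) Consider a standard family with the moment prior of FSR (MOM-IW for Normal kernels, MOM-Beta for Binomial and product Binomial kernels) and Dir$(q')$ weights, $q'\ge q$. If $T\le n^{q/2-\epsilon}$ for some $\epsilon>0$, then the estimated non-local posterior probability of $\mathcal M_K$ also tends to 1 in probability.*

Part (i) reflects a mismatch of scales. The data tolerate a redundant weight of order $n^{-1/2}$, whereas emptying a cluster needs a weight of order $1/n$. Part (ii) shows that the resulting error is systematic: every additional component appears to be overwhelmingly supported. Part (iii) shows that the non-local penalty cannot compensate.

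FSR take $q'=q>1$ in their Section 3.1, and obtain stronger parsimony bounds by increasing $q$. One of their defaults is the number of parameters per component. With unequal covariances this is $q=3$ in one dimension and $q=6$ in two, so at least about $n^{3/2}$ and $n^3$ draws are needed. The sample software output in their supplement corresponds to $q=1$, for which the bound is only about $\sqrt n$. Our results therefore do not conflict with the good accuracy that they report for moderate $n$.

Part (i) also limits samplers that remove only empty components, such as the telescoping sampler of Frühwirth-Schnatter, Malsiner-Walli and Grün (2021) with fixed $q$.

**Corollary 1.** *Assume D1-D4. Consider a Markov chain on $k$, the allocations and the parameters, whose steps preserve the local posterior and can lower $k$ only from states with an empty cluster. Start it from the posterior conditioned on $k>k^*$. Then w.h.p. it does not reach $k\le k^*$ in $o\{n^{q/2}/(\log n)^q\}$ steps.*

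### 2.2. The exact threshold

For independent draws, the behaviour of (1.2) depends on the kernel and the data only through the expected number of empty clusters in the run,
$$\lambda=kT\pi_n=kTa_nB.$$

**Theorem 2.** *Assume D1-D4, let $k^*<k\le K$, and let the draws be stationary and independent given the data.*

*(i) $\operatorname{Var}(\hat B/B\mid\mathbf y)=\{1+o_P(1)\}\,2^{-q}/\lambda$. In probability, $\hat B/B\to1$ if $\lambda\to\infty$, and $\hat B/B\to0$ if $\lambda\to0$.*

*(ii) For each $s>0$,*
$$E\bigl(e^{-s\lambda\hat B/B}\mid\mathbf y\bigr)=\exp\Bigl\{-\frac{\lambda}{\Gamma(q)}\int_0^\infty\bigl(1-e^{-se^{-x}}\bigr)x^{q-1}dx\Bigr\}+o_P(1).$$

*(iii) If $T=o(n^q)$ and $v=-\log(kTa_n)$, then*
$$P(\hat B<1\mid\mathbf y)=\exp\Bigl\{-\frac{\lambda v^q}{\Gamma(q+1)}\Bigr\}+o_P(1).$$

Counting empty clusters has relative variance $\{1+o_P(1)\}/\lambda$, so by Part (i) Rao-Blackwellisation gains only the constant $2^q$. Part (ii) describes $\lambda\hat B/B$ as the sum of $e^{-x}$ over a Poisson process with intensity $\lambda x^{q-1}/\Gamma(q)$. For $q=1$ this is the generalised Dickman law.

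Part (iii) gives the probability of preferring the larger model. If $B$ grows like a power of $n$, this probability moves from 1 to 0 at
$$T\asymp\frac{n^q}{B(\log n)^q}.$$
As an illustration, for $k=2$, $q=3$, $n=T=10^4$ and an exact Bayes factor of 100 in favour of one component, the leading term in Part (iii) is 0.95.

## 3. Computational improvements

Write a $k$-component mixture as $f=(1-\eta)f_\psi+\eta\,h(\cdot\mid\theta,\varphi)$. Here $(\eta,\theta)=(\eta_k,\theta_k)$, and $\psi$ contains $\varphi$ and the other components with their weights renormalised. A priori $\psi\sim\Pi_{k-1}$, $\theta\sim G$ and $\eta\sim\beta=\mathrm{Beta}(q,(k-1)q)$ are independent. Deleting component $k$ divides the likelihood by
$$L=\prod_{i=1}^n\frac{f(y_i)}{f_\psi(y_i)}=\prod_{i=1}^n\frac{1-\eta}{1-\tau_{ik}}.$$

Let $\xi(\eta,\theta,\psi,\mathbf y)\ge0$ satisfy $\int\xi\,d\beta\,dG=1$ for every $\psi$ and $\mathbf y$. The *deletion estimator* $\hat B^\xi$ is the average of $\xi/L$ over the $T$ draws and the $k$ choices of deleted component. It is unbiased for $B$. This is the importance-weighted construction of Chen (1994), closely related to that of Gelfand and Dey (1994), applied to mixtures.

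ECP is the choice $\xi=(1-\eta)^n/a_n$, which concentrates on weights of order $1/n$. We instead take $\xi$ constant on $\{\eta\le w_n,\ \theta\in\Theta_0\}$ and zero elsewhere, with $w_n=1/(\sqrt n\log n)$. This gives the *windowed estimator*
$$\hat B^w=\frac{1}{kT\,\beta([0,w_n])\,G(\Theta_0)}\sum_{t=1}^T\sum_{j=1}^k \mathrm I\bigl(\eta_j^{(t)}\le w_n,\ \theta_j^{(t)}\in\Theta_0\bigr)\prod_{i=1}^n\frac{1-\tau_{ij}^{(t)}}{1-\eta_j^{(t)}}.\tag{3.1}$$
It uses the same output as (1.2) and has the same order of cost per draw.

The set $\Theta_0$ may depend on the data and on a separate pilot draw. We require that w.h.p. $\Theta_0\subset\Theta_1$ and $G(\Theta_0)\ge c$. In the standard families the following choices qualify.

- For categorical kernels, the whole parameter space.
- For a common covariance, $\{|\theta|\le1\}$.
- For unequal covariances, $\{|\mu|\le1,\ \hat\Sigma/2\preceq\Sigma\preceq\hat\Sigma\}$, where $\hat\Sigma$ belongs to the heaviest component of a pilot posterior draw.

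The matching lower bound needs one more condition. Put $\epsilon_n=n^{-1/2}\log n$.

**D5** *Prior mass.* $\Pi_{k-1}(\|f_\psi-f^*\|\le\epsilon_n)/R_{k-1}=O_P(n^\delta)$ for every $\delta>0$.

Section S1 verifies D5 at $k=k^*+1$ for both Normal families, and for Binomial mixtures with at least $2k^*-1$ trials.

**Theorem 3.** *Assume D1-D4, let $k^*<k\le K$, and let the draws be stationary.*

*(i) If the draws are independent given the data and $TB/\{n^{q/2}(\log n)^q\}\to\infty$ in probability, then $\hat B^w/B\to1$ in probability.*

*(ii) Suppose that $k^*\ge2$ and D5 holds. If $TB\le n^{q/2-\epsilon}$ w.h.p. for some $\epsilon>0$, then every sequence of deletion estimators is negligible.*

Under the conditions of Part (ii), the best possible gain over ECP in this class is therefore a factor $n^{q/2+o(1)}$, and (3.1) attains it. With polynomially fewer draws, every deletion estimator prefers the overfitted model.

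## 4. Examples

### 4.1. Multinomial mixtures

Take $k^*=1$, $K=2$, a multinomial kernel with $d+1$ categories and at least two trials, and uniform $G$. Watanabe and Watanabe (2022) showed that the real log canonical threshold of $\mathcal M_2$ is $d/2+\min(q/2,d/4)$. By the expansion in Watanabe (2009), $B=n^{\min(q/2,d/4)+o_P(1)}$, so the exact posterior is consistent for every $q$.

With $T=\lceil n^\gamma\rceil$ independent draws, Theorems 1 and 2 show that ECP w.h.p. selects the wrong model if $\gamma<\gamma^*$ and the right one if $\gamma>\gamma^*$, where
$$\gamma^*=\max(q/2,\ q-d/4).$$
By Theorem 3(i), the windowed estimator is accurate once $\gamma>\gamma^*-q/2$. If $q\le d/2$, any $\gamma>0$ suffices.

### 4.2. Equal versus unequal variances

FSR also suggest comparing covariance structures by using ECP to compare each with the single Normal. This can require exponentially many draws.

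**Theorem 4.** *Let $f^*=\frac12N(-a,1)+\frac12N(a,3)$, where the second argument is the variance. Compare the two-component Normal models with common and unequal variances, both under local priors or both under MOM-IW priors, using the same $q$ and $T$ stationary draws from each. For every sufficiently large $a$ there is $c>0$ such that, if $T\le e^{cn}$, then w.h.p.:*

*(i) the exact Bayes factor in favour of a common variance is at most $e^{-cn}$;*

*(ii) its ECP estimate is at least $e^{na^2/10}$.*

The reason is that each draw prices the removal of a component while the remaining one is held fixed. In the correct model the remaining component can have variance 3, whereas in the wrong model its variance is near 2. Removal therefore looks more costly in the wrong model, and ECP counts this cost as evidence in its favour.

## 5. Conclusions

For the families studied here, choosing the number of components by ECP is inconsistent unless the run length grows at least like $n^{q/2}$, up to logarithms. Raising $q$ to obtain parsimony raises this cost. The windowed estimator removes a factor of nearly $n^{q/2}$ without changing the sampler. Comparisons of covariance structures through a shared underfitted model can fail even for exponentially long runs.

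Our negative results allow any stationary sampler. The exact constants and the guarantee for (3.1) assume independent draws and concern the local Bayes factor. Autocorrelation and the estimation of $\hat\omega_k$ may add further costs, which we have not quantified.

# Supplementary material

## S1. Conditions D1-D5 in the standard families

For Normal kernels we use Theorem 9.1 of Bakshi et al. (2022). For fixed $f^*$ and $K$ it gives the following.

**Matching theorem.** *There is $c>0$ such that the following holds for all small $\epsilon$. If a Normal mixture $f$ has at most $K$ components and $\|f-f^*\|\le\epsilon$, its components can be split into groups $I_0,I_1,\dots,I_{k^*}$. The weight of $I_0$ is at most $\epsilon^c$. For $j\ge1$, the weight of $I_j$ is within $\epsilon^c$ of $\eta_j^*$, and each of its components is within distance $\epsilon^c$ of $N(\mu_j^*,\Sigma_j^*)$.*

Near a fixed non-degenerate Normal, total variation is equivalent to Euclidean distance between parameters. The parameters in $I_j$ are thus within $C\epsilon^c$ of $(\mu^*_j,\Sigma^*_j)$.

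**Proof of Proposition 1.** Let $\mathcal Y_n=\{|y|\le\log n\}$ for Normal kernels, and let it be the whole sample space otherwise.

*D1.* Splitting a true component gives a point of $\mathcal M_k$ that represents $f^*$ and at which the prior density is continuous and positive. The ball of radius $n^{-2}$ around it has prior mass at least $n^{-C}$. On this ball $f/f^*\ge1-Cn^{-2}\log^2n$ throughout $\mathcal Y_n$, so w.h.p. the likelihood ratio exceeds $1/2$.

*D2.* This is immediate for a finite sample space. For Normal kernels, the sets form a definable family in the real exponential field, which is o-minimal (Wilkie, 1996). Such families are VC classes (van den Dries, 1998, Chapter 5).

*D3.* In the categorical case $f\ge(1-Cn^{-1/4})f^*$ for $f\in\mathcal F_n$. In the Normal case the matching theorem gives $f\ge(1-Cn^{-c}\log^2n)f^*$ on $\mathcal Y_n$. This proves D3 when no parameter is shared.

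With a common covariance we also have $\Sigma=\Sigma^*+O(n^{-c})$ and $h(y\mid\theta,\Sigma)=|\Sigma|^{-1/2}N(\Sigma^{-1/2}y;\theta,I)$. If $|\theta|\le\log^2n$, replacing $\Sigma$ by $\Sigma^*$ changes $\log h$ by $O(n^{-c}\log^3n)$ on $\mathcal Y_n$. If $|\theta|>\log^2n$, then on $\mathcal Y_n$ we have $h\le Ce^{-(\log n)^4/4}$ and $f\ge e^{-C\log^2n}$, so $h/f\le n^{-b}$.

*D4.* In the categorical case $f$ is bounded below, and $\Theta_m$ can be the whole space. In the Normal case, for each $j$ we have $f\ge cN(\mu',\Sigma')$ with $(\mu',\Sigma')$ within $o(1)$ of $(\mu_j^*,\Sigma_j^*)$. The integral $\int N(\mu,\Sigma)^{1+1/m}N(\mu',\Sigma')^{-1/m}$ is finite and continuous wherever $\Sigma\prec(m+1)\Sigma'$. We may therefore take $\Theta_m=\{|\theta|\le m\}$ for a common covariance, and otherwise
$$\Theta_m=\bigcup_j\bigl\{|\mu|\le m,\ \Sigma_j^*/(3m)\preceq\Sigma\preceq(m+\tfrac12)\Sigma_j^*\bigr\}.\qquad\square$$

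By the matching theorem and Lemma S1 below, the pilot $\hat\Sigma$ of Section 3 is within $o_P(1)$ of some $\Sigma_j^*$. This justifies the choice of $\Theta_0$ made there.

**Condition D5 at $k=k^*+1$.** In the cases listed in Section 3, $f_\psi\to f^*$ forces $\psi$ to approach the true parameter up to labels. For Normal kernels this follows from the matching theorem. For Binomial kernels it follows from compactness, since $2k^*-1$ moments determine a probability measure among those with at most $k^*$ atoms.

The derivative of $\psi\mapsto f_\psi\in L^1$ is injective at the truth. For Normal kernels, a sum of polynomial multiples of distinct Normal densities vanishes only if every polynomial does. For Binomial kernels, use Hermite interpolation at the $k^*$ atoms. Hence the prior mass in D5 is $O(\epsilon_n^D)$, where $D=\dim\mathcal M_{k^*}$.

On the ball of radius $n^{-1/2}$ around the truth, the log-likelihood ratio has bounded second moment. Jensen's inequality on that ball gives $1/R_{k^*}=O_P(n^{D/2})$, and D5 follows.

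## S2. Proofs

### S2.1. Auxiliary lemmas

Write $P^*$ and $E^*$ for probability and expectation under the truth, and $P_f$ for sampling from $f$. Fix $k>k^*$. Since $E^*R_k=1$, D1 gives $n^{-C}\le B\le n^C$ and $\pi_n\ge n^{-C}$ w.h.p.

Let $Q=\Pi_{k-1}(d\psi\mid\mathbf y)\,G(d\theta)$. In the notation of Section 3, Bayes' theorem gives
$$d\Pi_k(\cdot\mid\mathbf y)=B\,L\,d\beta\,dQ,\qquad L=\prod_i(1-\eta+\eta r_i),\qquad r_i=\frac{h(y_i\mid\theta,\varphi)}{f_\psi(y_i)}.\tag{S1}$$
This shows that every deletion estimator is unbiased. Define
$$W_j=\prod_i(1-\tau_{ij}),\qquad V_j=-\log W_j,\qquad X_j=-n\log(1-\eta_j).$$
Their posterior laws do not depend on $j$, and we drop the subscript when $j=k$. We have $V=X+\log L$, $\eta\le X/n$ and $E(W\mid\mathbf y)=\pi_n$.

Under $\beta$, the density of $X$ is proportional to $(1-e^{-u/n})^{q-1}e^{-(k-1)qu/n}$. It is at most $Ca_nu^{q-1}$ for all $u>0$, and equals
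$$\{1+o(1)\}\,a_nu^{q-1}/\Gamma(q)\quad\text{uniformly in }u\le\sqrt n.\tag{S2}$$
Let $Q_x$ be the probability measure $\beta(\cdot\mid X\le x)\otimes Q$.

The first lemma is the standard argument of Schwartz (1965).

**Lemma S1.** *Let $l\ge k^*$, and let $A_n$ be an event involving the data, the parameter of $\mathcal M_l$ and an additional $\theta\sim G$. If $\int P_f(A_n)\,d\Pi_l\,dG$ is negligible, so is $\int \mathrm I(A_n)\,d\Pi_l(\cdot\mid\mathbf y)\,dG$. In particular, $\Pi_l(\|f-f^*\|>\epsilon_n\mid\mathbf y)$ is negligible.*

**Proof.** The second integral, multiplied by $R_l$, has $P^*$-mean equal to the first. Apply Markov's inequality and D1.

For the last claim, let $F_n$ be the event that the empirical measure is within $\epsilon_n/2$ of the truth on every set in D2. The VC inequality gives $P^*(F_n)\to1$. If $\|f-f^*\|>\epsilon_n$, Hoeffding's inequality for the set $\{f>f^*\}$ gives
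$$P_f(F_n)\le\exp(-n\|f-f^*\|^2/2)\le e^{-(\log n)^2/2}.\tag{S3}$$
Take $A_n=F_n\cap\{\|f-f^*\|>\epsilon_n\}$. $\square$

**Lemma S2.** *Fix $t>0$ and $m$. Suppose that either $0<u_n\le(\log n)^2/n$, or $m=1$ and $u_n=w_n$. Then the event $\{\theta\in\Theta_m,\ L<e^{-t}\}$ has negligible probability under $\beta(\cdot\mid\eta\le u_n)\otimes Q$.*

**Proof.** Put $s=(\log n)^{3/2}$ and $\delta=1/m$. For $x\ge-1/(2s)$,
$$(1+x)^{-s}\le1-sx+C|sx|^{1+\delta}.$$
This follows from Taylor's theorem when $|sx|\le1$, and from $(1+x)^{-s}\le1$ when $sx>1$.

Let $f_\psi\in\mathcal F_n$, $\theta\in\Theta_m$ and $\eta\le u_n$. Under $P_{f_\psi}$ the $r_i$ are independent with mean 1, and their moments of order $1+\delta$ are bounded by D4. Taking $x=\eta(r_i-1)$ gives
$$P_{f_\psi}(L<e^{-t})\le e^{-st}E_{f_\psi}L^{-s}\le\exp\{-st+Cn(su_n)^{1+\delta}\}.$$
In both cases $n(su_n)^{1+\delta}=O(\log n)$, so the bound is negligible. Apply both parts of Lemma S1 with $l=k-1$. $\square$

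By (S1), $1/B=\int L\,d\beta\,dQ$. Lemma S2 with $m=t=1$ therefore gives
$$1/B\ge e^{-1}\beta([0,w_n])\{G(\Theta_1)-o_P(1)\}.$$
Since $\beta([0,w_n])\asymp w_n^q$ and $\pi_n=a_nB$, w.h.p.
$$B\le Cn^{q/2}(\log n)^q,\qquad\pi_n\le Cn^{-q/2}(\log n)^q.\tag{S4}$$

**Lemma S3.** *There are events $E_n$ with $P^*(E_n)\to1$ such that, for large $n$ and all $1\le x\le n^b$,*
$$E^*\bigl[\mathrm I(E_n)\,\pi_n^{-1}\,\Pi_k(X\le2x\text{ or }V\le x\mid\mathbf y)\bigr]\le Cx^q.$$

**Proof.** Let $E_n$ be the event that all $y_i\in\mathcal Y_n$ and $\Pi_k(\|f-f^*\|>\epsilon_n\mid\mathbf y)\le\pi_n/n$. It holds w.h.p. by Lemma S1.

Suppose that $X\le2n^b$ and $\|f-f^*\|\le\epsilon_n$. Since $\|f-f_\psi\|\le\eta$, we have $f_\psi\in\mathcal F_n$. On $E_n$, D3 then gives
$$L\le\bar L=\prod_i\Bigl[1-\eta+\eta\Bigl\{(1+n^{-b})\frac{h(y_i\mid\theta,\varphi^*)}{f^*(y_i)}+n^{-b}\Bigr\}\Bigr].$$
The bound $\bar L$ does not involve $\psi$, and $E^*\bar L=(1+2\eta n^{-b})^n$. Put $Z_x=\int\bar L\,dQ_x$. The law of $(\eta,\theta)$ under $Q_x$ does not depend on the data. Hence, for $0<x\le2n^b$,
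$$\Pi_k(X\le x\mid\mathbf y)\le B\beta(X\le x)Z_x+\pi_n/n\ \text{ on }E_n,\qquad E^*Z_x\le e^{2xn^{-b}}.\tag{S5}$$
Also, $B\beta(X\le x)\le C\pi_nx^q$.

Finally let $A\ge2$. On $\{V\le x,\ X>Ax\}$ we have $L=e^{V-X}\le e^{-X/2}$. So for every $x>0$,
$$\Pi_k(V\le x,\ X>Ax\mid\mathbf y)\le C\pi_n\int_{Ax}^\infty u^{q-1}e^{-u/2}du.\tag{S6}$$
Combine (S5) at $2x$ with (S6) at $A=2$. $\square$

**Lemma S4.** *Let $x=x_n$ be deterministic with $c\le x\le C\log n$, and put $\rho=\pi_nx^q/\Gamma(q+1)$. Then:*

*(a) $\int|L-1|\,dQ_x\to0$ in probability;*

*(b) $\Pi_k(V\le x\mid\mathbf y)=\{1+o_P(1)\}\rho$;*

*(c) $\Pi_k(V_j\le x,\ V_l\le x\mid\mathbf y)=o_P(\rho)$ for $j\ne l$.*

**Proof.** (a) Lemma S2 gives $\int(1-L)_+dQ_x\le t+G(\Theta_m^c)+o_P(1)$ for all $t$ and $m$. So this integral is $o_P(1)$, and $\int L\,dQ_x\ge1-o_P(1)$.

By (S1), (S2) and (S5), $\int L\,dQ_x\le Z_x+O(1/n)$ on $E_n$. Thus $(1-Z_x)_+\to0$ in probability, and hence in mean. As $E^*Z_x\le1+o(1)$,
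$$E^*|Z_x-1|=E^*(Z_x-1)+2E^*(1-Z_x)_+\to0.$$
It follows that $\int L\,dQ_x\to1$ in probability. Now integrate $|L-1|=L-1+2(1-L)_+$.

(b) By (a) and (S2), $\Pi_k(X\le x\mid\mathbf y)=\{1+o_P(1)\}\rho$. Let $\Delta$ be the symmetric difference of $\{V\le x\}$ and $\{X\le x\}$. It suffices to show that
$$\Pi_k(\Delta\mid\mathbf y)=o_P(\rho).\tag{S7}$$
Fix $A\ge2$. By (a) at $Ax$, $V-X=\log L$ tends to zero in $Q_{Ax}$-probability. By (S2), $X/x$ has a continuous limit law under $Q_{Ax}$. Hence $Q_{Ax}(\Delta)=o_P(1)$. Using (a) again, $\Pi_k(\Delta,\ X\le Ax\mid\mathbf y)=o_P(\rho)$. By (S6), the rest of $\Delta$ has mass at most $C\rho\int_{Ac}^\infty u^{q-1}e^{-u/2}du$. Letting $A\to\infty$ proves (S7).

(c) By symmetry, (S7) and (a), it suffices to show that $Q_x(X_1\le x)=o_P(1)$. On this event the first component of $f_\psi$ has weight at most $2x/n$. There are three cases.

- If $k=2$, this is impossible for large $n$.
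- If $k-1=k^*\ge2$, it puts $f_\psi$ within $o(1)$ of $\mathcal M_{k^*-1}$, and so away from $f^*$. Lemma S1 applies.
- If $k-1>k^*$, Lemma S3 and (S4) for $\mathcal M_{k-1}$ bound its probability by $O_P\{n^{-q/2}(\log n)^{2q}\}$. $\square$

### S2.2. Proof of Theorem 1

**Part (i).** This is (S4).

**Part (ii).** By Lemma S3 and a union bound, for deterministic $x\in[1,n^b]$,
$$P\bigl(\hat B>e^{-x}/a_n\mid\mathbf y\bigr)\le P\Bigl(\min_{t,j}V_j^{(t)}\le x\Bigm|\mathbf y\Bigr)=O_P(T\pi_nx^q).\tag{S8}$$
Taking $x=A\log n$ for arbitrary $A$ proves the first claim. If $T=o\{n^{q/2}/(\log n)^{2q}\}$, Part (i) shows that it applies to every $k>k^*$.

The estimated odds of $\mathcal M_l$ against $\mathcal M_K$ are $\prod_{k=l+1}^K\hat B_{k-1,k}$. By unbiasedness, each factor is $O_P(B_{k-1,k})$. So the factors with $k\le k^*$, if any, have product $O_P(R_l/R_{k^*})=O_P(n^C)$. For $l<K$ there is at least one other factor, and all the others are negligible. The odds therefore tend to zero.

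**Part (iii).** Take $x=n^\alpha$ in (S8), with $0<\alpha<\min(b,\epsilon/q)$. Then w.h.p. $\hat B_{k-1,k}\le Cn^qe^{-n^\alpha}$ for all $k>k^*$.

Let $R_l'$ be the analogue of $R_l$ under the NLP. Then $E^*R_l'=1$ and $E(\hat\omega_l\mid\mathbf y)=R_l'/R_l$, so $\hat\omega_l=O_P(1/R_l)$. Arguing as in Part (ii), the estimated non-local odds of $\mathcal M_l$ against $\mathcal M_K$ are $O_P(n^Ce^{-n^\alpha})/\hat\omega_K$ for $l<K$. Since $T\hat\omega_K$ is at least the value of $\omega_K$ at the first draw, it suffices to show that this value exceeds $e^{-C\log^4n}$ w.h.p.

Up to a constant, $\omega_K$ is the product of $\prod_j\eta_j^{q'-q}$, the pairwise penalties and, for unequal covariances only,
$$\prod_j\frac{N(\mu_j;0,gA_\Sigma)}{N(\mu_j;0,g\Sigma_j)}\ge c\exp\Bigl(-\frac1{2g}\sum_j\mu_j'A_\Sigma^{-1}\mu_j\Bigr),\qquad A_\Sigma^{-1}=\frac1K\sum_j\Sigma_j^{-1}.\tag{S9}$$
For Binomial kernels or a common covariance, the penalty is proportional to $|\theta_i-\theta_j|^2$. For unequal covariances it is at least $c|\Sigma_i^{-1/2}(\mu_i-\mu_j)|^2$, and this vector has a bounded prior density.

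In every case, a weight or a penalty is below $u$ with prior probability $O(u^c)$. By Lemma S1, w.h.p. all of them exceed $e^{-\log^2n}$. By Lemma S1 and the exponential Wishart tail, w.h.p. all $\Sigma_j^{-1}\preceq(\log n)^2I$.

To control (S9), it remains to show that $|\mu_j|\le\log n$ w.h.p. By Lemma S3 and (S4), w.h.p. all weights exceed $(\log n)^2/n$. A component with $|\mu_j|>\log n$ puts at least half its mass outside $\mathcal Y_n$. If its weight exceeds $(\log n)^2/n$, then
$$P_f(\text{all }y_i\in\mathcal Y_n)\le(1-\eta_j/2)^n\le e^{-(\log n)^2/2}.$$
Lemma S1 excludes such components w.h.p. $\square$

### S2.3. Proof of Corollary 1

Let $\mathcal S=\{k>k^*\}$. By invariance and induction, the law of the state at any time, restricted to paths that have stayed in $\mathcal S$, is bounded by the posterior conditioned on $\mathcal S$. The latter gives probability at most $K\max_{k>k^*}\pi_n$ to states with an empty cluster. So the probability of leaving $\mathcal S$ within $T$ steps is at most $TK\max_{k>k^*}\pi_n$. Apply (S4). $\square$

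### S2.4. Proof of Theorem 2

Put $U=\sum_jW_j$ and $S=\sum_tU^{(t)}$, so that $S=\lambda\hat B/B$. Let $\nu$ have density $W/\pi_n$ with respect to the posterior. By (S1), $d\nu=a_n^{-1}e^{-X}d\beta\,dQ$.

By (S2), the law of $X$ under $\nu$ tends to Gamma$(q,1)$. For fixed $x$, the restriction of $\nu$ to $\{X\le x\}$ is at most a constant times $Q_x$. Lemma S4(a) then shows that $V$ has the same limit law as $X$. For every bounded continuous $F$ on $[0,\infty)$,
$$\pi_n^{-1}E\{WF(V)\mid\mathbf y\}\xrightarrow{P}\frac1{\Gamma(q)}\int_0^\infty F(x)x^{q-1}e^{-x}dx.\tag{S10}$$
For $j\ne l$ and fixed $x$, we have $E(W_jW_l\mid\mathbf y)\le\Pi_k(V_j\le x,V_l\le x\mid\mathbf y)+2e^{-x}\pi_n$. Lemma S4(c) gives
$$E(W_jW_l\mid\mathbf y)=o_P(\pi_n).\tag{S11}$$
We also use an elementary fact: if $p_n\to0$ and $p_n'/p_n\to1$, then $(1-p_n')^T-e^{-Tp_n}\to0$ uniformly in $T$.

**Part (i).** Taking $F(x)=e^{-x}$ in (S10) gives $E(W^2\mid\mathbf y)=\{2^{-q}+o_P(1)\}\pi_n$. By (S11) and $\pi_n=o_P(1)$, it follows that $\operatorname{Var}(U\mid\mathbf y)=\{2^{-q}+o_P(1)\}k\pi_n$. This gives the variance formula, and the limit when $\lambda\to\infty$.

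Suppose $\lambda\to0$. For fixed $x\ge1$, (S8) shows that w.h.p. all $V_j^{(t)}>x$. The contribution of such terms to $\hat B/B$ has conditional mean $\nu(V>x)$, which is arbitrarily small for large $x$. Hence $\hat B/B\to0$.

The variance quoted for the counting estimator also follows from (S11), because $P(n_j=n_l=0\mid\mathbf y)\le E(W_jW_l\mid\mathbf y)$.

**Part (ii).** We have
$$0\le\sum_j(1-e^{-sW_j})-(1-e^{-sU})\le s^2\sum_{j<l}W_jW_l.$$
Apply (S11), and (S10) with $F(x)=e^x(1-e^{-se^{-x}})$, to obtain
$$E(1-e^{-sU}\mid\mathbf y)=\{1+o_P(1)\}\frac{k\pi_n}{\Gamma(q)}\int_0^\infty\bigl(1-e^{-se^{-x}}\bigr)x^{q-1}dx.$$
Independence and the elementary fact give the result.

**Part (iii).** Here $v\to\infty$, $v=O(\log n)$ and $\hat B=e^vS$. Put $\Lambda=\lambda v^q/\Gamma(q+1)$ and $u=(1+\delta)v$, for fixed $\delta\ge0$. Lemma S4(b)-(c), inclusion-exclusion and independence give
$$P\Bigl(\min_{t,j}V_j^{(t)}>u\Bigm|\mathbf y\Bigr)=e^{-(1+\delta)^q\Lambda}+o_P(1).$$
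The event $\hat B<1$ requires all $V_j^{(t)}>v$, so $\delta=0$ gives the upper bound.

Now let $\delta>0$. Integrating the bound in Lemma S3,
$$E\{W\,\mathrm I(V>u)\mid\mathbf y\}\le\int_u^{n^b}e^{-x}\,\Pi_k(V\le x\mid\mathbf y)\,dx+e^{-n^b}=O_P(\pi_nu^qe^{-u}).$$
The terms with $V_j^{(t)}>u$ therefore contribute $O_P(\Lambda e^{-\delta v})$ to the conditional mean of $\hat B$. By Markov's inequality,
$$P(\hat B<1\mid\mathbf y)\ge e^{-(1+\delta)^q\Lambda}-(1+\Lambda)\,o_P(1).$$
On $\{\Lambda\le M\}$ this gives the lower bound as $\delta\downarrow0$. On $\{\Lambda>M\}$ the claimed value is below $e^{-M}$. Let $M\to\infty$. $\square$

### S2.5. Proof of Theorem 3

**Part (i).** Condition on the data and the pilot draw. The ratio $\hat B^w/B$ is an average of terms $\xi/(BL)$ with mean 1. By (S1), those with $L<1/2$ contribute a mean of $\int\xi\,\mathrm I(L<1/2)\,d\beta\,dQ$. This is $o_P(1)$ by Lemma S2, since $\Theta_0\subset\Theta_1$ and $G(\Theta_0)\ge c$.

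What remains is an average of $T$ independent non-negative variables, each with mean $1-o_P(1)$ and bounded by $C/(Bw_n^q)$. Its variance is at most $C/(TBw_n^q)$, which tends to zero.

**Part (ii).** Let $\mathcal A=\{\|f_\psi-f^*\|\le\epsilon_n\}$. By (S1) and the normalisation of $\xi$, the terms outside $\mathcal A$ contribute $B\,\Pi_{k-1}(\mathcal A^c\mid\mathbf y)$ to the conditional mean of $\hat B^\xi$. This is negligible by Lemma S1. We show that w.h.p. no term lies in $\mathcal A$.

Since $k^*\ge2$, every single kernel is at distance at least $c$ from $f^*$. On $\mathcal A\cap\{\|f-f^*\|\le\epsilon_n\}$,
$$\eta\,\|h(\cdot\mid\theta,\varphi)-f_\psi\|=\|f-f_\psi\|\le2\epsilon_n,$$
and so $\eta\le C\epsilon_n$. The $P^*$-mean of $R_k\Pi_k(\mathcal A,\ \eta\le C\epsilon_n\mid\mathbf y)$ is the corresponding prior mass, which is $O(\epsilon_n^q)\,\Pi_{k-1}(\mathcal A)$. Since $1/R_k=B/R_{k-1}$, D5 and Lemma S1 give
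$$\Pi_k(\mathcal A\mid\mathbf y)=O_P(Bn^{-q/2+\epsilon/2}).$$
A union bound over the $kT$ terms completes the proof. $\square$

### S2.6. Proof of Theorem 4

**Part (i).** By the matching theorem, $f^*$ is at positive distance from the common-variance model. By (S3) and Markov's inequality, its integrated likelihood ratio is exponentially small w.h.p., under either prior. For the unequal-variance model this ratio is at least $n^{-C}$ w.h.p. This follows from the proof of D1, since both priors are continuous and positive at the truth.

**Part (ii).** We first locate the common-variance posterior. Let $\ell_n$ be the average log-likelihood and $\ell=E^*\ell_n$. Write the weights as $(\eta,1-\eta)$, the means as $(-a+s_1,\,a+s_2)$ and the variance as $\sigma^2$. Let $\mathcal U$ be the set where, up to labels,
$$|\eta-\tfrac12|<0.1,\qquad|s_1|<1,\qquad|s_2|<1,\qquad|\sigma^2-2|<0.2.$$
At $(\eta,s_1,s_2,\sigma^2)=(\frac12,0,0,2)$, retaining only the component that generated each observation gives $\ell\ge\ell_0=-\log2-\frac12\log(4\pi)-\frac12$.

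We claim that for large $a$ there is $\delta>0$ such that, w.h.p.,
$$\sup_{\mathcal U^c}\ell_n\le\ell_0-\delta.\tag{S12}$$

Put $r=\max_\pm\min_j|\mu_j\mp a|$. Consider the six unit intervals centred at $\pm a$, $\pm a-2$ and $\pm a+2$. W.h.p. each contains a fraction of the sample that is bounded below independently of $a$. One of them is at distance at least $1/2$ from both means, and one is at distance at least $r-1/2$ from both. Hence
$$\ell_n\le-\tfrac12\log(2\pi\sigma^2)-\frac1{2n\sigma^2}\sum_i\min_j(y_i-\mu_j)^2\le-\tfrac12\log(2\pi\sigma^2)-\frac{c(1+r^2)}{\sigma^2}.$$
This is below $\ell_0-1$ unless $r\le M$ and $1/M\le\sigma^2\le M$, for an absolute constant $M$. For $a>M$ we may therefore restrict attention, after relabelling, to a fixed compact set of $(\eta,s_1,s_2,\sigma^2)$. On that set $\ell_n\to\ell$ uniformly in probability, for each $a$.

If $a\to\infty$ while these four parameters converge, the reverse Fatou lemma gives
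$$\limsup\ell\le\tfrac12\log\{\eta(1-\eta)\}-\tfrac12\log(2\pi\sigma^2)-\frac{4+s_1^2+s_2^2}{4\sigma^2}.$$
The right side attains its maximum $\ell_0$ only at $(\frac12,0,0,2)$. Compactness now proves (S12).

W.h.p., $\ell_n\ge\ell_0-\delta/3$ on a fixed small neighbourhood of $(\frac12,0,0,2)$. The posterior mass of $\mathcal U^c$ is then at most $e^{-n\delta/2}$. So if $T\le e^{n\delta/4}$, w.h.p. all common-variance draws lie in $\mathcal U$.

In either model,
$$V_1=\sum_i\log\frac{f(y_i)}{\eta_2N(y_i;\mu_2,\sigma_2^2)},\tag{S13}$$
and all summands are non-negative. On $\mathcal U$, keep only the observations generated by $N(-a,1)$. Each contributes at least
$$\log\frac{\eta_1}{\eta_2}+\frac{(\mu_2-\mu_1)(\mu_1+\mu_2-2y_i)}{2\sigma^2}.$$
These observations form a fraction $\frac12+o_P(1)$ of the sample and have mean $-a+o_P(1)$. Thus w.h.p. $V_1\ge n(a^2/2.2-Ca)$ throughout $\mathcal U$, with $C$ absolute. The same argument bounds $V_2$.

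In the unequal-variance model, the first draw converges to the truth up to labels, by Lemma S1 and the matching theorem. Since its density is then bounded and $E^*(y_1-a)^2=2a^2+2$, (S13) gives $V_1\le n(a^2/3+C)$ w.h.p.

The estimated local Bayes factor in favour of a common variance is therefore
$$\frac{\hat B_{1,2}^{\rm unequal}}{\hat B_{1,2}^{\rm common}}\ge\frac1{2T}\exp\Bigl\{n\Bigl(\frac{a^2}{2.2}-\frac{a^2}3-Ca\Bigr)\Bigr\}.$$
Under MOM-IW priors it is multiplied by $\hat\omega^{\rm common}/\hat\omega^{\rm unequal}$. The numerator is bounded below when all draws lie in $\mathcal U$. The denominator is $O_P(n^C)$, as in the proof of Theorem 1(iii). Since $1/2.2-1/3>0.12$, the result follows for large $a$ and $c\le\min(1,\delta/4)$. $\square$
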